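# A Direct Hardness Proof for Inference in Collective Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheldon, Sun, Kumar and Dietterich (2013) proved that exact MAP and marginal inference in collective graphical models (CGMs) are NP-hard on a tree with four variables. Their proof restates three-dimensional matching as a CGM and leaves the combinatorial work to the NP-completeness of that problem. We prove the theorem by one short reduction from satisfiability. It cites only Cook's theorem and needs no clause or garbage-collection gadgets. We then extend the theorem to Poisson observations, to strictly positive potentials and, for MAP inference, to a chain of three variables.

## 1. Introduction

A *collective graphical model* (Sheldon & Dietterich, 2011) describes a population whose members are drawn independently from one graphical model and are seen only through counts. For example, each bird in a flock may follow a Markov chain, while a survey records only how many birds occupy each site. The task of inference is to recover the hidden counts, such as the number of birds that moved between two sites.

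For a single individual, inference on a tree is easy. The main complexity result of Sheldon et al. (2013, Theorem 3) is that this fails for a population: unless P = NP, inference cannot be done in time polynomial in the population size $M$ and the variable cardinality $L$, even on a tree with four nodes. Their reduction from three-dimensional (3D) matching is brief because the two problems are nearly the same (see Section 6). The reason for the hardness lies in the cited theorem on 3D matching, whose standard proof combines three kinds of gadget.

Our main contribution is a proof that replaces this whole chain with a single reduction. Each individual is one occurrence of a literal in a formula, together with a truth value. The first observed table makes every occurrence appear once. The second makes the occurrences of each variable agree. The third checks the clauses.

Our second contribution is a set of three short extensions, none of which is needed for the main proof. One confirms the expectation of Sheldon et al. that noisy observations leave the problem intractable, in the case of their Poisson model.

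## 2. Related Work

Karp (1972) showed that 3D matching is NP-complete. The standard proof (Garey & Johnson, 1979) starts from 3-SAT and builds a truth-setting ring for each variable, a testing component for each clause, and a garbage-collection component. Kushagra (2020) made this construction linear in size by collecting garbage separately at each clause. Caracciolo et al. (2006) gave a linear reduction from SAT through an intermediate problem, one-in-two matching. Followed by the reduction of Sheldon et al., these are the simplest complete proofs of the theorem that we know of.

We borrow two ingredients. The star with three observed leaves comes from Sheldon et al. The cycle that forces occurrences to agree is the classical truth-setting ring, written as a permutation. Our instances can also be read as bipartite matchings with additional counting constraints, so they are close relatives of the restricted matching problem that Itai et al. (1978) proved NP-complete. Our simplification is to let the members of the ring report their clauses directly, so that one table of counts replaces the other two components.

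Akagi et al. (2021) formulated MAP inference on chains as a flow problem in which some costs are concave. Theorem 4 shows that this problem is NP-hard, and we know of no earlier proof of that fact. Using a concave cost to favor full sets is a familiar idea, as in minimum-entropy set cover (Halperin & Karp, 2005). The switch variable of Section 4 and the reweighting of Section 5 are also standard devices.

## 3. Problem Statement

We follow the definitions of Sheldon et al. (2013).

**Generative Model.** Let $G=(V,E)$ be a tree on $N$ nodes. Each node $i$ carries a variable $X_i$ with $L$ possible values, and an individual has distribution

$$p(\mathbf{x})=\frac1Z\prod_{(i,j)\in E}\phi_{ij}(x_i,x_j).$$

The potentials are nonnegative rationals. Zeros are allowed, as in the original hardness proof, so a variable with fewer than $L$ values can be padded with impossible ones.

A *population* is a sequence of $M$ independent individuals. The node table $\mathbf{n}_i$ counts the individuals with each value of $X_i$, and the edge table $\mathbf{n}_{ij}$ does the same for $(X_i,X_j)$. We write $\mathbf{n}$ for the collection of edge tables. The evidence $\mathbf{y}$ consists of a table $\mathbf{y}_i$ for each observed node. Observations are exact, $\mathbf{y}_i=\mathbf{n}_i$, unless stated otherwise. A population is *consistent* if it has positive joint probability with $\mathbf{y}$.

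**Inference Problems.** *MAP inference* asks for a maximizer of $p(\mathbf{n}\mid\mathbf{y})$. *Marginal inference* asks for the distributions $p(\mathbf{n}_{ij}\mid\mathbf{y})$. These can have exponentially large support, so we prove hardness already for computing one probability $p(\mathbf{n}_{ij}=\mathbf{t}\mid\mathbf{y})$ or one entry of $E[\mathbf{n}_{ij}\mid\mathbf{y}]$. Algorithms for these problems need only work when $p(\mathbf{y})>0$. We also cover the computation of $p(\mathbf{y})$, which is the form of marginal inference used in the original proof.

## 4. Computational Complexity

The only outside result used in this section is that SAT, the problem of deciding whether a formula in conjunctive normal form (CNF) is satisfiable, is NP-complete (Cook, 1971).

**Theorem 1** (Sheldon et al., 2013). *If MAP inference or marginal inference in CGMs can be solved in time polynomial in $M$ and $L$, even only for trees with $N=4$, then P = NP.*

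*Proof.* Let $F$ be a CNF formula with nonempty clauses $1,\dots,m$. Number its literal occurrences $1,\dots,M$. Let $\sigma$ be a permutation of these numbers with one cycle per variable, running through the occurrences of that variable.

The graph is a star with center $X_0$ and leaves $X_1,X_2,X_3$. The center is a uniformly random pair $X_0=(k,b)$, where $k$ is an occurrence and $b\in\{0,1\}$ is a value for its variable. Given the center:

- $X_1=k$.
- $X_2=k$ if $b=0$, and $X_2=\sigma(k)$ if $b=1$.
- $X_3=0$ if $b$ makes literal $k$ false. Otherwise a fair coin sets $X_3$ to either $0$ or the number of the clause containing $k$.

These conditional probabilities are the potentials, and $L=2M$. The evidence says that $X_1$ and $X_2$ each take every value $1,\dots,M$ once, and that $X_3$ takes every value $1,\dots,m$ once and the value $0$ the remaining $M-m$ times. The instance can be built in polynomial time.

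*Every consistent population encodes a satisfying assignment.* By $\mathbf{y}_1$, there is exactly one individual $(k,b_k)$ for each $k$. If $b_k=1$ and $b_{\sigma(k)}=0$, then two individuals have $X_2=\sigma(k)$, contrary to $\mathbf{y}_2$. So a value $1$ propagates around its cycle, and the $b_k$ give each variable a single value. By $\mathbf{y}_3$, every clause contains a true literal.

*Every satisfying assignment is encoded by a consistent population.* For each $k$ take one individual $(k,b_k)$, where $b_k$ is the value assigned to its variable. This gives $\mathbf{y}_1$. On each cycle the map $k\mapsto X_2$ is either the identity or $\sigma$, which gives $\mathbf{y}_2$. Let one true literal in each clause report that clause, and let all others report $0$. This gives $\mathbf{y}_3$.

Hence $p(\mathbf{y})>0$ exactly when $F$ is satisfiable. Moreover, the table $\mathbf{n}_{01}$ and the encoded assignment determine each other, through $b_k=n_{01}((k,1),k)$.

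For MAP inference, run the algorithm for its polynomial time bound, read an assignment from $\mathbf{n}_{01}$, and accept only if this succeeds and the assignment satisfies $F$. If $F$ is satisfiable, the output comes from a consistent population, so we accept. Otherwise we cannot accept.

For posterior marginals, take a new variable $z$ and apply the construction to

$$F'=\bigwedge_{\text{clauses }C\text{ of }F}(C\vee z)\;\wedge\bigwedge_{\text{variables }v\text{ of }F}(v\vee\neg z).$$

The solutions of $F'$ are the all-true assignment and the solutions of $F$ extended by $z=0$. Thus $p(\mathbf{y})>0$. Let $\mathbf{t}$ be the value of $\mathbf{n}_{01}$ for the all-true assignment, and let $k$ be an occurrence of $z$. Then

$$F\text{ is satisfiable}\iff p(\mathbf{n}_{01}=\mathbf{t}\mid\mathbf{y})<1\iff E\big[n_{01}((k,0),k)\mid\mathbf{y}\big]>0.\qquad\square$$

As an example, take $F=(u\vee v)\wedge(\neg u\vee\neg v)$, so that $\sigma=(1\,3)(2\,4)$. The assignment $u=1$, $v=0$ gives the following population.

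| Literal | $X_0$ | $X_1$ | $X_2$ | $X_3$ |
|---|---|---|---|---|
| $u$ | $(1,1)$ | 1 | 3 | 1 |
| $v$ | $(2,0)$ | 2 | 2 | 0 |
| $\neg u$ | $(3,1)$ | 3 | 1 | 0 |
| $\neg v$ | $(4,0)$ | 4 | 4 | 2 |

## 5. Extensions

**Noisy Observations.** In the Poisson model, the entries of the evidence are independent given $\mathbf{n}$, with $y_i(a)\sim\mathrm{Pois}(\alpha\, n_i(a))$ for a fixed $\alpha>0$.

**Theorem 2.** *Theorem 1 also holds for Poisson observations.*

*Proof.* Keep the same model and evidence. A positive observation requires a positive count. The tables $\mathbf{n}_1$ and $\mathbf{n}_2$ therefore each have $M$ positive entries. Since each sums to $M$, they equal $\mathbf{y}_1$ and $\mathbf{y}_2$. Likewise, every clause is reported at least once. These are the only facts that we used to extract a satisfying assignment.

Conversely, the population built from a satisfying assignment has $\mathbf{n}_i=\mathbf{y}_i$ at every leaf, so its Poisson likelihood is positive. The rest of the proof is unchanged. $\square$

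The same counting argument also applies to the original reduction.

**Positive Potentials.** The hardness does not depend on zero potentials or on computing means exactly.

**Theorem 3.** *For trees with $N=4$ and strictly positive potentials, MAP inference is NP-hard, and so is computing $E[\mathbf{n}_{ij}\mid\mathbf{y}]$ to additive error $1/4$ in each entry. In the hard instances, $M$, $L$ and the bit lengths of the potentials are polynomial in the size of the formula.*

*Proof.* Start from the instance for $F'$. Fix an occurrence $k$ of $z$ and put $q=n_{01}((k,0),k)$. The evidence forces $q\in\{0,1\}$, because $q\le n_1(k)=1$. Let $R=L^{4M}$ be the number of populations, and let $B=2^{M+2}R$. Change $\phi_{01}((k,0),k)$ from $1$ to $B$, and change every zero entry of a potential to $B^{-2}$.

Consider only populations that match the evidence. The posterior probability of such a population is proportional to its *weight*, the product of the potentials of all its individuals.

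- If $F$ is satisfiable, some population with $q=1$ has weight at least $2^{-M}B=4R$. Those with $q=0$ have total weight at most $R$.
- If $F$ is unsatisfiable, a population for the all-true assignment has $q=0$ and weight at least $2^{-M}$. Every population with $q=1$ uses a former zero, so these have total weight at most $R/B=2^{-M}/4$.

Call $q=1$ correct in the first case and $q=0$ correct in the second. One population with the correct value has at least four times the weight of all populations with the wrong value. Since $q$ is an entry of $\mathbf{n}$, every MAP solution has the correct value. Also, $E[q\mid\mathbf{y}]$ is within $1/5$ of that value, so rounding an estimate with error at most $1/4$ recovers it. $\square$

**Chains.** For MAP inference, one leaf can be dropped. Here we use the NP-completeness of *exact cover by 3-sets* (Garey & Johnson, 1979): given three-element subsets $S_1,\dots,S_s$ of $\{1,\dots,M\}$, decide whether some of them partition $\{1,\dots,M\}$.

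**Theorem 4.** *If MAP inference on chains with $N=3$ can be solved in time polynomial in $M$ and $L$, then P = NP.*

*Proof.* We may assume that every element lies in some $S_j$. Let $X_0$ be uniform on $\{1,\dots,s\}$ and, given $X_0$, let $X_1$ and $X_2$ be independent uniform elements of $S_{X_0}$. This is a chain with $L=\max(s,M)$. Observe every element once at $X_1$ and once at $X_2$. The evidence has positive probability, since for each element $a$ we can take one individual with $X_1=X_2=a$.

Let $\mathbf{n}$ come from a consistent population, and put $r_j=n_0(j)$. The individuals with $X_0=j$ have distinct values of $X_1$ in $S_j$, so $r_j\le3$. To form a population with tables $\mathbf{n}$, we pair the $r_j$ values of $X_1$ with the $r_j$ values of $X_2$ for each $j$, and then order the $M$ distinct individuals. Therefore

$$p(\mathbf{n})=(9s)^{-M}\,M!\,\prod_j r_j!.$$

For $r\in\{0,1,2,3\}$ we have $r!\le6^{r/3}$, with equality exactly for $r\in\{0,3\}$. Thus $\prod_j r_j!\le6^{M/3}$. If equality holds, the sets with $r_j=3$ form an exact cover. Conversely, an exact cover attains equality when each element is assigned to its covering set. So a cover exists exactly when a MAP solution has every $r_j\in\{0,3\}$. $\square$

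## 6. Comparison of Proofs

**What the Citation Contains.** Sheldon et al. turn a 3D matching instance into a star by letting the center choose a triple and the leaves display its coordinates. The translation back is just as immediate. Given a star with three exactly observed leaves, make $y_i(a)$ copies of each value $a$ of leaf $i$. Allow a triple of copies whenever its three values have positive joint probability. A perfect matching then exists exactly when $p(\mathbf{y})>0$.

The NP-hardness of 3D matching is therefore the core of Theorem 1 in different notation. For this reason we compare complete proofs, all starting from SAT.

**Size of the Proofs.** Table 1 lists the steps of each proof and the instance it produces.

*Table 1.* Proofs of Theorem 1. The first three rows end with the reduction of Sheldon et al. Sizes are for a formula with $v$ variables and $m$ clauses of three literals.

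| Proof | Intermediate problems | Gadgets | $M$ | $L$ |
|---|---|---|---|---|
| Garey & Johnson (1979) | 3-SAT, 3D matching | ring, clause, garbage | $2vm$ | $\Theta(v^2m^2)$ |
| Caracciolo et al. (2006) | one-in-two matching, 3D matching | ring, clause | $12m$ | $O(m)$ |
| Kushagra (2020) | 3-SAT, 3D matching | ring, clause, garbage | $6m$ | $21m$ |
| Section 4 | none | ring | $3m$ | $6m$ |

In the standard construction, a ring signals a true literal by leaving an element uncovered. Clause gadgets must then consume some of these elements, and garbage gadgets must consume the rest. In our construction, a true literal covers its clause itself, and all unused occurrences share the value $0$. No individuals are needed beyond those on the rings.

The simplification concerns the complete argument. A reader who takes the hardness of 3D matching as given will still find the remaining step of Sheldon et al. shorter than Section 4.

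## 7. Conclusion

We proved that MAP and marginal inference in four-variable tree-structured CGMs are NP-hard by a single reduction from SAT, with one individual per literal occurrence. The same construction gives hardness under Poisson noise and, after reweighting, with strictly positive potentials. A separate counting argument shows that MAP inference is already hard on a chain of three variables.

## References

Akagi, Y., Marumo, N., Kim, H., Kurashima, T., and Toda, H. Non-approximate inference for collective graphical models on path graphs via discrete difference of convex algorithm. In *Advances in Neural Information Processing Systems*, 2021. arXiv:2102.09191.

Caracciolo, S., Fichera, D., and Sportiello, A. One-in-two-matching problem is NP-complete. arXiv:cs/0604113, 2006.

Cook, S. A. The complexity of theorem-proving procedures. In *Proceedings of the Third ACM Symposium on Theory of Computing*, pp. 151–158, 1971.

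Garey, M. R. and Johnson, D. S. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

Halperin, E. and Karp, R. M. The minimum-entropy set cover problem. *Theoretical Computer Science*, 348(2–3):240–250, 2005.

Itai, A., Rodeh, M., and Tanimoto, S. L. Some matching problems for bipartite graphs. *Journal of the ACM*, 25(4):517–525, 1978.

Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103. Plenum, 1972.

Kushagra, S. Three-dimensional matching is NP-hard. arXiv:2003.00336, 2020.

Sheldon, D. and Dietterich, T. G. Collective graphical models. In *Advances in Neural Information Processing Systems*, 2011.

Sheldon, D., Sun, T., Kumar, A., and Dietterich, T. G. Approximate inference in collective graphical models. In *Proceedings of the 30th International Conference on Machine Learning*, JMLR W&CP 28, 2013.
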